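# A CUBE-ROOT THRESHOLD FOR COGNITIVE-MAP GEOMETRY IN SIGMOID NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear network that predicts the next state with minimum representation norm has a cognitive map as its dominant principal subspace. In nonlinear networks this geometry appears in some simulations and not in others. Here, we determine how far the linear theory extends to one-hidden-layer networks whose pre-activations and readouts are penalized. We consider deterministic tasks with $n$ states, a stay action, balanced sampling and bounded degree. With a smooth non-affine activation, the least squared norm that permits exact prediction is $\Theta(n+\sum_a m_a^{4/3})$, where $m_a$ counts the states that share the moving action $a$. ReLU networks need only $\Theta(n)$. When every action is shared by a constant fraction of the states, this cost creates a threshold at penalty strength of order $n^{-1/3}$. Above the threshold, every global minimizer of a sufficiently wide sigmoid or tanh network has the Gram matrix of the regularized linear network, up to an error that vanishes as $n$ grows. Below it, kernel alignment with the linear solution is $O(n^{-1/2})$. On square planar grids above the threshold, the two leading principal components converge exactly to the spatial map as the width grows. Just below it, the first component instead encodes the action.

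## 1 INTRODUCTION

A cognitive map gives an agent coordinates in which the consequences of its actions are easy to express (Tolman, 1948). Predicting the next state is one way to acquire such coordinates (Recanatesi et al., 2021). Anonymous (2026) made this precise for two-layer linear networks, using the minimum-representation-norm solutions (MRNS) of Braun et al. (2025). The dominant PCA subspace of an MRNS consists of the coordinates that each action shifts by a fixed amount, and its dimension can be read from the action-labeled transition graph.

It is not clear why a nonlinear network should share this geometry. When many states share an action, a linear network cannot predict the next state exactly. A nonlinear network can, using units selective for conjunctions of state and action (cf. Rigotti et al., 2013). Anonymous (2026) leave the nonlinear theory open, and their Table S1 contains an unexplained contrast. Under a pre-activation penalty, sigmoid networks match the predicted map with similarity at least 0.995 on an 84-state grid, but below 0.4 on a 20-state grid. ReLU networks stay below 0.19 on the larger grid.

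Earlier work on nonlinear networks addresses related questions. Theiss et al. (2026) give conditions under which norm minimization selects a unique geometry among symmetry-equivalent implementations of a given function. Here the function must also be selected. Wang et al. (2022) prove that ReLU networks with a linear skip connection can recover a planted linear model, whereas our targets are far from linear and there is no skip connection. Alleman et al. (2024) show that tanh and ReLU networks learn different geometries, and Ziyin & Ueda (2022) analyze transitions in weight decay between the zero predictor and a learning phase. To our knowledge, no earlier result determines when a nonlinear next-state predictor has the linear geometry.

Here, we answer this question up to constant factors, for global minimizers of wide networks on balanced, bounded-degree tasks with widely shared actions. We first prove a lower bound, valid at every width, on the norm that a smooth network needs to outperform a linear one, and construct networks that attain its order (Theorem 2.2). We then show that sigmoid and tanh networks have the linear geometry when the penalty exceeds a constant times $n^{-1/3}$ (Theorem 2.4), and lose it below a smaller constant times $n^{-1/3}$ (Theorem 2.5). Finally, we apply these results to navigation and to action merging.

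## 2 THEORETICAL RESULTS

### 2.1 PREDICTIVE NETWORKS WITH A PRE-ACTIVATION PENALTY

A task consists of $P$ samples $(s_i,a_i,s_i'=T(s_i,a_i))$ on $n$ states, with repetitions allowed. The columns of $S$, $A$ and $Y$ are the one-hot codes of $s_i$, $a_i$ and $s_i'$. Put
$$X=\begin{bmatrix}S\\A\end{bmatrix},\qquad P_X=X^+X,\qquad Z=YP_X .$$
Thus $Z$ is the best linear prediction. Let $\mathcal S_a$ be the set of states at which action $a$ is observed, and let $m_a=|\mathcal S_a|\ge1$.

**Assumption 1.** $YY^\top=SS^\top=\nu I_n$. Each state is the source of $\nu$ samples and the target of $\nu$ samples.

**Assumption 2.** Each state has a stay sample $(s,a_0,s)$. There is at least one other action, and each sample with $a\ne a_0$ has $s'\ne s$.

**Assumption 3.** For some $\alpha>0$, every action has $m_a\ge\alpha n$.

Assumption 1 holds when edges are sampled equally in both directions and targets are balanced with extra stays. Unless stated otherwise, constants $c,C>0$ depend only on $\nu$, $\alpha$ and the activation, and may change between occurrences.

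A network of width $D_h$ has pre-activations $H=W_1X\in\mathbb R^{D_h\times P}$, readout $W\in\mathbb R^{n\times D_h}$ and prediction $\widehat Y=W\phi(H)$.

**Definition 2.1.** For $\lambda>0$, a *minimizer* is a network that globally minimizes, at its width,
$$J=\|\widehat Y-Y\|_F^2+\lambda\Omega,\qquad \Omega=\|H\|_F^2+\|W\|_F^2 .$$

This is $P$ times the pre-activation objective in equation 17 of Anonymous (2026). Minimizers exist for continuous $\phi$, since $J$ is coercive in $(H,W)$.

We call $\phi$ *sigmoidal* if $\phi=\theta+\tanh$ with $\theta\in\{0,1\}$. This covers the logistic sigmoid $(1+\tanh(x/2))/2$: halving $H$ and $W$ turns its objective at $\lambda$ into the objective for $\theta=1$ at $4\lambda$.

We describe geometry by the centered Gram matrix $K(H)=\Pi H^\top H\Pi$, where $\Pi=I_P-\mathbf 1\mathbf 1^\top/P$. Its eigenvectors are the principal components (PCs), viewed as scores on the samples. Write a compact singular value decomposition as $Z=\sum_k\sigma_kf_ko_k^\top$. By Assumption 1, all $\sigma_k\le\sqrt\nu$, and we may take $\sigma_1=\sqrt\nu$ with $f_1$ and $o_1$ constant. Define
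$$K_\lambda=\sum_{k\ge2}(\sigma_k-\lambda)_+\,o_ko_k^\top .$$
Let $Z_\lambda$ be $Z$ with each $\sigma_k$ replaced by $(\sigma_k-\lambda)_+$, except that $\sigma_1$ is kept when $\theta=1$. This is the familiar shrinkage of a regularized linear factorization (Mazumder et al., 2010). Every MRNS has centered Gram matrix $K_0$ (Braun et al., 2025).

Let $\mathcal F$ be the space of functions $f$ on states for which $f(s_i')-f(s_i)$ depends only on $a_i$. Theorems 2.4 and 2.5 of Anonymous (2026), whose hypotheses follow from Assumptions 1 and 2, identify the eigenspace of $K_0$ with eigenvalue $\sqrt\nu$ as
$$\mathcal M=Y^\top(\mathcal F\cap\mathbf 1^\perp),\qquad \dim\mathcal M=G-1+d_{\rm inc}. \tag{1}$$
Here $G$ counts connected components, and $d_{\rm inc}$ is the dimension of the space of action increments realized by $\mathcal F$. We call $\mathcal M$ the cognitive map.

We measure overall agreement with the linear theory by centered kernel alignment (Kornblith et al., 2019),
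$$\mathrm{CKA}(H)=\frac{\langle K(H),K_0\rangle}{\|K(H)\|_F\|K_0\|_F},$$
taken to be zero if the denominator vanishes.

### 2.2 SHARED ACTIONS MAKE SMOOTH NONLINEARITY EXPENSIVE

**Theorem 2.2.** *Under Assumptions 1 and 2, let $\phi$ be Lipschitz and non-affine, with a $\beta$-Lipschitz derivative. Put $m=\min_{a\neq a_0}m_a$.*

*(a) Every network, of any width, satisfies*
$$\|\widehat Y-Y\|_F^2\ \ge\ \|Z-Y\|_F^2-2\nu\,(\beta^2/m)^{1/3}\,\Omega .$$

*(b) Over all widths,*
$$\inf\{\Omega:\widehat Y=Y\}=\Theta\Big(n+\sum_{a\ne a_0}m_a^{4/3}\Big),$$
*with constants depending only on $\nu$ and $\phi$. For ReLU the same infimum is $\Theta(n)$. Width $8P$ suffices for both upper bounds.*

A proof is given in Appendix B.

The exponent comes from balancing three costs. A unit that responds to $b$ states pays about $b$. An action weight $t$ is paid for at every state sharing the action, and costs about $mt^2$. The resulting state–action interaction has norm about $t\sqrt b$, so reading it out costs $1/(bt^2)$. The product of the three costs is $m$, so their sum is at least of order $m^{1/3}$.

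### 2.3 ABOVE THE THRESHOLD, MINIMIZERS HAVE THE LINEAR GEOMETRY

Every $h\in\operatorname{row}(X)$ has a unique expression $h(s,a)=u(s)+t(a)$ with $t(a_0)=0$. Write $\tau(h)=\max_a|t(a)|$.

**Definition 2.3.** The *action imbalance* of a task is
$$\eta=\max_{0\ne z\in\operatorname{row}(Z)}\frac{P^{1/4}\,\tau(z)}{\|z\|_4}.$$

This compares the action weights of an MRNS unit with its typical activity. It depends only on the task, and Section 3.1 shows that it is small for large grids.

**Theorem 2.4.** *Under Assumptions 1–3, let $\phi$ be sigmoidal. There is a constant $C_0\ge1$ such that, if $C_0n^{-1/3}\le\lambda\le1$ and $D_h\ge3n^2/\lambda$, every minimizer satisfies*
$$\|K(H)-K_\lambda\|_F+\|\widehat Y-Z_\lambda\|_F\le C\left(\frac{n}{\sqrt{\lambda D_h}}+\frac1{\lambda\sqrt n}\right) \tag{2}$$
*and $\mathrm{CKA}(H)\ge1-C\lambda^2$.*

*If also $\lambda\ge C_0\eta$, the term $1/(\lambda\sqrt n)$ can be deleted. In that case, along any sequence of minimizers with $D_h\to\infty$, the Gram matrix converges to $K_\lambda$. Exactly $G-1+d_{\rm inc}$ eigenvalues tend to the upper bound $\sqrt\nu-\lambda$, and the span of their PCs tends to $\mathcal M$.*

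A proof is given in Appendix C.

The error in (2) is absolute, whereas $\|K_0\|_F$ has order $\sqrt n$. The second part holds for a fixed finite task and needs no lower bound on the eigenvalue gap around $\mathcal M$. These networks are wide enough to solve the task exactly, but their optima behave linearly.

### 2.4 BELOW THE THRESHOLD, ACTIONS DOMINATE THE REPRESENTATION

For $a\ne a_0$, define a unit *action contrast* $q_a\in\mathbb R^P$ as follows. For each $s\in\mathcal S_a$, put $(2m_a)^{-1/2}$ on one sample $(s,a)$ and $-(2m_a)^{-1/2}$ on one sample $(s,a_0)$. All other entries are zero.

**Theorem 2.5.** *Under Assumptions 1–3, there are constants $c_0\in(0,1]$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(a) Let $\phi$ be sigmoidal with $0<\lambda\le c_0n^{-1/3}$, or ReLU with $0<\lambda\le c_0$. Every minimizer of width at least $8P$ satisfies*
$$q_a^\top K(H)q_a\ge c\operatorname{tr}K(H)>0\quad(a\ne a_0),\qquad \mathrm{CKA}(H)\le Cn^{-1/2}.$$

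*(b) In the sigmoidal case, if the width is sufficiently large in terms of the task and $\lambda$, every unit leading PC $p$ of every minimizer satisfies*
$$\|Sp\|\le C\lambda^{-5/2}n^{-7/6}.$$

A proof is given in Appendix D.

Part (a) says that a single action contrast carries a constant fraction of all variance. The bound in (b) is $O(n^{-1/3})$ at $\lambda=c_0n^{-1/3}$, and tends to zero whenever $\lambda\gg n^{-7/15}$. In that range, $p$ is asymptotically orthogonal to every function of the current state. Since $p\in\operatorname{row}(X)$, it approaches a combination of action indicators with their mean at each state removed.

Together, Theorems 2.4 and 2.5 show that changing $\lambda$ by a constant factor takes the alignment of a wide sigmoidal network from $O(n^{-1/2})$ to $1-O(n^{-2/3})$. The exponent $1/3$ therefore cannot be improved in either theorem.

## 3 APPLICATIONS

### 3.1 PLANAR NAVIGATION RECOVERS THE MAP EXACTLY DOWN TO THE THRESHOLD

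The *grid task* has states $\{1,\dots,L\}^d$, with $L,d\ge2$, and $2d$ moving actions. Each legal unit move is sampled once, and stays are added until each state has $\nu=2d+1$ samples. Assumptions 1–3 hold with $\alpha=1/2$. The space $\mathcal F$ consists of the affine functions, so $\mathcal M$ is spanned by the $d$ centered coordinates of the next state.

**Proposition 3.1.** *If every action permutes the states and each state–action pair is sampled once, then $\eta=0$. For the grid task, $\eta\le2\nu(\nu+1)L^{-3/4}$.*

In the plane $L^{-3/4}=n^{-3/8}\le n^{-1/3}$, so the boundary does not change the order of the threshold.

**Corollary 3.2.** *There are absolute constants $c_1,C_1,C>0$ such that the following hold for sigmoidal minimizers on every sufficiently large $L\times L$ grid, with $n=L^2$.*

*(a) If $C_1n^{-1/3}\le\lambda\le1$, the span of the two leading PCs converges to $\mathcal M$ as $D_h\to\infty$.*

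*(b) If $0<\lambda\le c_1n^{-1/3}$ and $D_h$ is sufficiently large, the projection of a unit leading PC onto $\mathcal M$ has norm at most $C\lambda^{-5/2}n^{-7/6}$.*

Both results are proved in Appendix E. In fixed dimension $d\ge3$, Theorem 2.4 gives exact recovery of all $d$ coordinates for $CL^{-3/4}\le\lambda\le1$. Hence any fixed $\lambda\in(0,1]$, however small, yields the map on all sufficiently large grids in the limit of large width.

### 3.2 ACTION MERGING RAISES THE COST OF EXACT PREDICTION

Anonymous (2026) propose that merging actions produces low-dimensional maps. Theorem 2.2 identifies a second effect in smooth networks. On a planar grid with a separate action for each directed edge, exact prediction costs $\Theta(n)$. After the edges are merged into four directions, it costs $\Theta(n^{4/3})$. Similarly, sharing the four directions across $G$ identical grids multiplies the cost by $\Theta(G^{1/3})$ relative to map-specific moving actions. Thus action sharing both creates a compact linear map and makes it expensive for a smooth network to depart from linear prediction.

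## 4 DISCUSSION

For wide sigmoidal networks with shared actions, the linear theory of cognitive maps holds down to a penalty of order $n^{-1/3}$ and no further. For wide ReLU networks on large tasks, it already fails below a constant penalty. This agrees qualitatively with Table S1 of Anonymous (2026). The only conditions marked there as matching the nonzero linear least-squares error are sigmoid networks with a pre-activation penalty on the two largest tasks.

Three limitations remain. First, our results on geometry concern global minimizers and say nothing about training dynamics. The constants are not optimized, and we do not claim that the theorems cover the sizes and widths of those simulations. Second, when $\lambda<C_0\eta$, the error in (2) may exceed the eigenvalue gap, so we obtain the Gram matrix approximately but not necessarily its leading subspace. Third, the proofs use squared loss, concatenated one-hot inputs and a penalty on pre-activations. They do not address a post-activation penalty.

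# APPENDIX

## A BOUNDS ON INDIVIDUAL UNITS

Unit $j$ has pre-activation $h_j\in\operatorname{row}(X)$, with $h_j(s,a)=u_j(s)+t_j(a)$, and readout $w_j\in\mathbb R^n$. An unmarked norm is Euclidean for vectors and spectral for matrices. Put $Y_\perp=Y(I-P_X)$.

For $h\in\operatorname{row}(X)$, the definition of $q_a$ and the presence of stay samples give
$$\langle h,q_a\rangle=\sqrt{m_a/2}\;t(a),\qquad \tau(h)\le\sqrt{2/m}\,\|h\|,\qquad \sum_iu(s_i)^2\le\nu\|h\|^2. \tag{3}$$

**Lemma A.1.** *For any continuous activation and any width, every minimizer satisfies*
$$\|h_j\|^2+\|w_j\|^2\le\nu/\lambda,\qquad\|W\|^2\le\nu/\lambda,\qquad\|\widehat Y\|\le\sqrt\nu,\qquad\|Y-\widehat Y\|\le\sqrt\nu .$$

*Proof.* For a unit vector $x$, replace $W$ by $(I-xx^\top)W$. The prediction error becomes
$$\|(I-xx^\top)(\widehat Y-Y)\|_F^2+\|Y^\top x\|^2,$$
so it rises by at most $\nu$. The penalty falls by $\lambda\|W^\top x\|^2$. This proves the second bound.

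Now choose $x$ with $w_j=\|w_j\|x$. The new readout of unit $j$ is zero, so we may also set $h_j=0$. The penalty then falls by at least $\lambda(\|h_j\|^2+\|w_j\|^2)$, which proves the first bound.

Finally, $W$ solves a ridge regression. Hence $\widehat Y=Y\Gamma(\Gamma+\lambda I)^{-1}$ with $\Gamma=\phi(H)^\top\phi(H)$, and the last two bounds follow. □

**Lemma A.2.** *Let $\phi$ be sigmoidal, let $o\in\operatorname{row}(X)$ and $f\in\mathbb R^n$ be unit vectors, and let $\mu>0$. For each integer $r\ge1$, there are $2r$ units with $\Omega=2\mu$ and output $f(\mu o+e)^\top$, where $\|e\|\le\mu^2/(6r)$.*

*Proof.* Take $r$ copies of each of $(h,w)=\pm\sqrt{\mu/(2r)}\,(o,f)$. The offsets $\theta$ cancel, and $|\tanh x-x|\le|x|^3/3$ bounds the remainder. □

## B PROOFS FOR THE COST OF NONLINEAR PREDICTION

### B.1 IMPROVING ON THE LINEAR PREDICTOR

*Proof of Theorem 2.2(a).* We have
$$|\phi(u+t)-\phi(u)-\phi(t)+\phi(0)|=\Big|\int_0^t\big(\phi'(u+x)-\phi'(x)\big)dx\Big|\le\beta|u||t| .$$
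The vector $(s,a)\mapsto\phi(u(s))+\phi(t(a))-\phi(0)$ lies in $\operatorname{row}(X)$. By (3),
$$\|(I-P_X)\phi(h)\|\le\beta\sqrt{2\nu/m}\,\|h\|^2 .$$

Fix the width and take a minimizer at $\lambda=2\nu(\beta^2/m)^{1/3}$. Lemma A.1 gives
$$2|w_j^\top Y_\perp\phi(h_j)|\le2\sqrt{\nu/\lambda}\cdot\sqrt\nu\cdot\beta\sqrt{2\nu/m}\,\|h_j\|^2=\lambda\|h_j\|^2 .$$
Therefore
$$\|\widehat Y-Y\|_F^2\ge\|(\widehat Y-Y)(I-P_X)\|_F^2\ge\|Y_\perp\|_F^2-2\langle Y_\perp,\widehat Y\rangle\ge\|Y_\perp\|_F^2-\lambda\Omega .$$
Thus $J\ge\|Y_\perp\|_F^2$ at the minimizer, and hence at every network of that width. □

### B.2 THE LOWER BOUND FOR EXACT PREDICTION

Fix $a\ne a_0$. On $\mathcal S_a$, join $s$ to $T(s,a)$ whenever the latter is in $\mathcal S_a$. This graph has no loops, and no subgraph has more edges than vertices, so it is 3-colorable. Choose an independent set $V_a$ with $|V_a|\ge m_a/3$.

Form the matrix with columns $\widehat y(s,a)-\widehat y(s,a_0)$, for $s\in V_a$, and keep only the rows in $V_a$. Call it $M_a$. The corresponding matrix of targets is $-I$. Hence, with $\varepsilon=\|\widehat Y-Y\|_F^2$,
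$$M_a=-I+E_a,\qquad\|E_a\|_F^2\le2\varepsilon. \tag{4}$$
Let $W_a$ consist of the rows of $W$ in $V_a$, and put
$$Q_a=\sum_j\sum_{s\in\mathcal S_a}\big(h_j(s,a)^2+h_j(s,a_0)^2\big).$$

The next lemma exposes a product of three matrices. We bound it by the argument behind the Schatten-$2/3$ cost of three-layer linear networks (see Dai et al., 2021).

**Lemma B.1.** *If $\phi'$ is $\beta$-Lipschitz, every network satisfies*
$$(m_a/3-8\varepsilon-1)_+^3\le4\beta^2\,\|W_a\|_F^2\;Q_a\sum_jt_j(a)^2 .$$

*Proof.* Put $N_a=\operatorname{diag}(t_j(a))$ and, for $s\in V_a$,
$$(B_a)_{js}=\int_0^1\phi'\big(u_j(s)+xt_j(a)\big)\,dx-\phi'(0).$$
Each entry has magnitude at most $\beta\max(|h_j(s,a)|,|h_j(s,a_0)|)$, so $\|B_a\|_F^2\le\beta^2Q_a$. Moreover,
$$M_a=W_aN_aB_a+\phi'(0)\,W_aN_a\mathbf 1\mathbf 1^\top .$$

By (4), at most $8\varepsilon$ singular values of $E_a$ exceed $1/2$. Thus $\|W_aN_aB_ax\|\ge\|x\|/2$ on a subspace of $\mathbf 1^\perp$ of dimension $\rho\ge m_a/3-8\varepsilon-1$. We may assume $\rho\ge1$.

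Horn's inequality states that $\prod_{i\le\rho}\sigma_i(BB')\le\prod_{i\le\rho}\sigma_i(B)\sigma_i(B')$ for decreasingly ordered singular values (Horn & Johnson, 1991, Theorem 3.3.4). Applying it twice, and then the arithmetic–geometric mean inequality, gives
$$2^{-\rho}\le\big(\rho^{-3/2}\,\|W_a\|_F\|N_a\|_F\|B_a\|_F\big)^{\rho}.$$
Rearranging proves the lemma. □

For the identity activation $\beta=0$, so the lemma also shows that $\|Z-Y\|_F^2\ge(m_a/3-1)/8$.

*Proof of the lower bounds in Theorem 2.2(b).* Let $\widehat Y=Y$, and let $H_0$ contain one stay column of $H$ for each state. Then
$$I_n=W\phi(H_0)=W\big(\phi(H_0)-\phi(0)\mathbf 1\mathbf 1^\top\big)+\phi(0)W\mathbf 1\mathbf 1^\top .$$
Multiply on the right by $I_n-\mathbf 1\mathbf 1^\top/n$ and take traces. This gives $n-1\le\operatorname{Lip}(\phi)\|W\|_F\|H\|_F$, so $\Omega\ge cn$. The argument includes ReLU.

For smooth $\phi$ and $m_a\ge6$, combine Lemma B.1 with $m_a\sum_jt_j(a)^2\le2Q_a$ to obtain
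$$m_a^{4/3}\le12\beta^{2/3}\big(\|W_a\|_F^2Q_a^2\big)^{1/3}\le12\beta^{2/3}\big(\|W_a\|_F^2+Q_a\big).$$
Each state lies in at most $\nu$ of the sets $\mathcal S_a$, so the right sides sum to at most $12\beta^{2/3}\nu\Omega$. Actions with $m_a<6$ contribute at most $2P=2\nu n$ to $\sum_am_a^{4/3}$, which is covered by $\Omega\ge cn$. □

### B.3 A MATCHING CONSTRUCTION

We combine a four-unit finite difference, like the multiplication gate of Lin et al. (2017), with Hadamard codes on blocks of states.

*Proof of the upper bounds in Theorem 2.2(b).* First implement $(s,a)\mapsto e_s$. Choose $x_1$ with $\phi(x_1)\ne\phi(0)$. For each state $s$, use two units with no action weights, state weights $x_1e_s$ and $0$, and respective readouts $\pm e_s/(\phi(x_1)-\phi(0))$. These $2n$ units cost $O(n)$.

Now fix $a\ne a_0$. Let $b\le m_a$ be a power of two, and let $x,t$ satisfy
$$\gamma:=\phi(x+t)-\phi(x)-\phi(t)+\phi(0)\ne0 .$$
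Partition $\mathcal S_a$ into at most $2m_a/b$ blocks of size at most $b$. For a block $V$, let $\xi\in\{\pm1\}^{b\times V}$ consist of distinct columns of a Hadamard matrix. For each $\ell\le b$ and $\epsilon,\zeta\in\{\pm1\}$, add the unit
$$h(s,a')=x\,\mathbb 1[s\in V,\ \xi_{\ell s}=\epsilon]+t\,\mathbb 1[a'=a,\ \zeta=1],\qquad w=\frac{\epsilon\zeta}{b\gamma}\sum_{s\in V}\xi_{\ell s}\big(e_{T(s,a)}-e_s\big).$$

For fixed $\ell$, the sum $\sum_{\epsilon,\zeta}\epsilon\zeta\,\phi(h(s,a'))$ equals $\gamma\xi_{\ell s}$ if $s\in V$ and $a'=a$, and is zero otherwise. Since $\xi^\top\xi=bI$, the block outputs $e_{T(s,a)}-e_s$ on these inputs and zero elsewhere. Adding all blocks of all actions gives $\widehat Y=Y$. The width is at most $2n+8\sum_{a\ne a_0}m_a\le8P$.

The readouts of one block cost at most $8/\gamma^2$. Each of its $4b$ units has $\|h\|^2\le2\nu(bx^2+m_at^2)$. Action $a$ therefore costs at most
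$$16m_a\Big(\frac1{b\gamma^2}+\nu bx^2+\nu m_at^2\Big). \tag{5}$$

For smooth $\phi$, fix $x$ with $\phi'(x)\ne\phi'(0)$. There is $t_*>0$ such that $|\gamma|\ge ct$ for $0<t\le t_*$. Take $t=t_*m_a^{-1/3}$, and let $b$ be the largest power of two at most $m_a^{1/3}$. Then (5) is $O(m_a^{4/3})$.

For ReLU, take $t=-x=m_a^{-1/2}$, and let $b$ be the largest power of two at most $m_a$. Then $\gamma=-t$ and (5) is $O(m_a)$. Finally, $\sum_am_a\le\nu n$. □

## C PROOF OF THE LINEAR GEOMETRY ABOVE THE THRESHOLD

We prove Theorem 2.4. The residual of the linear solution serves as a dual certificate, as in convex recovery arguments (e.g., Wang et al., 2022). We need to verify it only on the units that Lemma A.1 allows. The constants $C$ below do not depend on $C_0$, which is chosen sufficiently large at the end.

### C.1 AN IDENTITY FOR THE OBJECTIVE

Let $\kappa_k=\min(\sigma_k/\lambda,1)$, except that $\kappa_1=0$ when $\theta=1$. Put $U=\sum_k\kappa_kf_ko_k^\top$, so that $\|U\|\le1$ and $Z_\lambda=Z-\lambda U$. Define
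$$R=Y-Z_\lambda=Y_\perp+\lambda U,\qquad J_*=\|R\|_F^2+2\langle R,Z_\lambda\rangle .$$

Let $\Phi=\tanh H$, with rows $g_j$. Then $\widehat Y=W\Phi+\theta W\mathbf 1\mathbf 1^\top$, and $\theta U\mathbf 1=\theta R\mathbf 1=0$. Expanding $\|(\widehat Y-Z_\lambda)-R\|_F^2$ gives
$$J-J_*=\|\widehat Y-Z_\lambda\|_F^2+\lambda\Delta-2\sum_jw_j^\top Y_\perp g_j, \tag{6}$$
where
$$\Delta=\sum_j\Delta_j,\qquad\Delta_j=\|h_j\|^2+\|w_j\|^2-2w_j^\top Ug_j .$$

Put $z_j=U^\top w_j\in\operatorname{row}(Z)$ and $\omega_j=\|h_j\|^2-\|g_j\|^2$. Since $\|U\|\le1$,
$$\Delta_j\ge\omega_j+\|g_j-z_j\|^2,\qquad\Delta_j\ge\omega_j+\|w_j-Ug_j\|^2 .$$
If $y=\tanh x$, then $x$ and $y$ have the same sign and $|x|\ge|y|+|y|^3/3$. Hence $x^2-y^2$ is at least both $(x-y)^2$ and $\tfrac23y^4$. It follows that
$$\max\Big\{\|h_j-g_j\|^2,\ \|g_j-z_j\|^2,\ \|w_j-Ug_j\|^2,\ \tfrac23\|g_j\|_4^4\Big\}\le\Delta_j. \tag{7}$$

### C.2 THE GAIN FROM NONLINEARITY

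From now on, consider a minimizer. We show that
$$2\sum_j|w_j^\top Y_\perp g_j|\le\frac34\lambda\Delta+\frac{C\chi}{\lambda n}, \tag{8}$$
where $\chi=0$ if $\lambda\ge C_0\eta$, and $\chi=1$ otherwise.

The vector $(s,a)\mapsto\tanh u_j(s)+t_j(a)$ lies in $\operatorname{row}(X)$. Since $1-\tanh'=\tanh^2$, it differs from $g_j(s,a)$ by at most
$$|t_j(a)|\max\big(g_j(s,a)^2,\ g_j(s,a_0)^2\big).$$
Therefore
$$\|(I-P_X)g_j\|^2\le(1+\nu)\,\tau(h_j)^2\,\|g_j\|_4^4\le C\tau(h_j)^2\Delta_j .$$

The function $\tau$ is a seminorm on $\operatorname{row}(X)$. By (3), (7) and Assumption 3, $\tau(h_j)\le\tau(z_j)+C\sqrt{\Delta_j/n}$. Using $\|w_j\|\le\sqrt{\nu/\lambda}$, we obtain
$$2|w_j^\top Y_\perp g_j|\le\frac{C\Delta_j}{\sqrt{\lambda n}}+b_j\le\frac\lambda4\Delta_j+b_j,\qquad b_j:=C\|w_j\|\,\tau(z_j)\sqrt{\Delta_j}. \tag{9}$$
The last inequality uses $\lambda^3n\ge C_0^3$.

We also need a sharper bound on $x:=\|W\|^2$. Since $\widehat YU^\top=W\Phi U^\top$,
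$$WW^\top=\widehat YU^\top+W(W^\top-\Phi U^\top).$$
Lemma A.1 and (7) give $x\le\sqrt\nu+\sqrt{x\Delta}$. Together with $x\le\nu/\lambda$, this implies
$$x\le2\sqrt\nu+\Delta,\qquad x^2\le2\nu+2\nu\Delta/\lambda. \tag{10}$$

*The case $\chi=1$.* There are at most $\nu/\alpha$ actions. By (3),
$$\sum_j\tau(z_j)^2\le\sum_{a\ne a_0}\frac2{m_a}\|W^\top Uq_a\|^2\le\frac{Cx}n .$$
Since $\|w_j\|^2\le x$, Young's inequality and (10) yield
$$\sum_jb_j\le\frac\lambda4\Delta+\frac{Cx^2}{\lambda n}\le\frac\lambda4\Delta+\frac{C\Delta}{\lambda^2n}+\frac C{\lambda n}\le\frac\lambda2\Delta+\frac C{\lambda n}.$$
With (9), this proves (8).

*The case $\chi=0$.* Lemma A.1 and $\lambda\ge n^{-1/3}$ give
$$\Delta_j\le2\nu/\lambda\le2P,\qquad\|w_j\|\le CP^{1/4}.$$
By (7) and Hölder's inequality,
$$\|w_j\|\le P^{1/4}\|g_j\|_4+\Delta_j^{1/2}\le C(P\Delta_j)^{1/4},\qquad\|z_j\|_4\le C\Delta_j^{1/4}+\Delta_j^{1/2}.$$
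Apply the definition of $\eta$, using one bound on $\|w_j\|$ for each term:
$$\|w_j\|\,\tau(z_j)\le\eta P^{-1/4}\big(C\|w_j\|\Delta_j^{1/4}+\|w_j\|\Delta_j^{1/2}\big)\le C\eta\,\Delta_j^{1/2}.$$
Hence $b_j\le C\eta\Delta_j\le\lambda\Delta_j/2$, which proves (8) in this case too.

### C.3 A COMPARISON NETWORK

Let $r=\lfloor D_h/(3n)\rfloor\ge1$. Let $\mathcal I$ contain the indices with $\sigma_k>\lambda$, omitting $k=1$ when $\theta=1$. For each $k\in\mathcal I$, apply Lemma A.2 to $o_k$, $f_k$ and $\mu_k=\sigma_k-\lambda$. If $\theta=1$, add $r$ units with $h=0$ and $w=\mathbf 1/(nr)$. Together these output $\sigma_1f_1o_1^\top$ at cost $1/(nr)$. Pad with zero units to width $D_h$.

The output is $Z_\lambda+\sum_{k\in\mathcal I}f_k\tilde e_k^\top$, with $\|\tilde e_k\|\le\nu/(6r)$. The $f_k$ are orthonormal and $\|R\|\le\sqrt\nu+1$, so the prediction error is at most $\|R\|_F^2+Cn/r$. The penalty is at most $2\lambda\sum_{\mathcal I}\mu_k+1/(nr)$, and $\lambda\sum_{\mathcal I}\mu_k=\langle R,Z_\lambda\rangle$.

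Every minimizer therefore has $J\le J_*+Cn^2/D_h$. By (6) and (8),
$$\|\widehat Y-Z_\lambda\|_F^2+\lambda\Delta\le C\lambda\delta,\qquad\delta:=\frac{n^2}{\lambda D_h}+\frac\chi{\lambda^2n}\le2. \tag{11}$$

### C.4 THE GRAM MATRIX

By (7), $\|H-\Phi\|_F\le\sqrt\Delta$ and $\|H-W^\top U\|_F\le2\sqrt\Delta$. Equations (10) and (11) then give $\|W\|\le C$ and $\|H\|\le C$. Write
$$H^\top H=(H-W^\top U)^\top H+U^\top W(H-\Phi)+U^\top W\Phi .$$
We have $W\Phi\Pi=\widehat Y\Pi$ and $\Pi U^\top Z_\lambda\Pi=K_\lambda$. Consequently,
$$\|K(H)-K_\lambda\|_F\le C\sqrt\Delta+\|\widehat Y-Z_\lambda\|_F\le C\sqrt\delta .$$
This proves (2), with its second term absent when $\chi=0$. In that case $K(H)\to K_\lambda$ as $D_h\to\infty$. Assumptions 1 and 2 force $\nu\ge2$, so $\lambda<\sqrt\nu$. The claims about eigenvalues and PCs now follow from (1) and the continuity of spectral projections.

It remains to bound the alignment. The entries of $YS^\top$ are nonnegative integers with sum $P$, and the rows of $S/\sqrt\nu$ are orthonormal vectors in $\operatorname{row}(X)$. Hence
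$$\|K_0\|_F^2=\|Z\|_F^2-\nu\ge\|YS^\top\|_F^2/\nu-\nu\ge n-\nu. \tag{12}$$
We may assume $n\ge C_0^3\ge2\nu$. Also $\|K(H)-K_0\|_F\le C+\lambda\sqrt n\le C\lambda\sqrt n$. Thus
$$1-\mathrm{CKA}(H)\le\frac{2\|K(H)-K_0\|_F^2}{\|K_0\|_F^2}\le C\lambda^2. \qquad\square$$

## D PROOFS FOR ACTION DOMINANCE BELOW THE THRESHOLD

*Proof of Theorem 2.5(a).* Let $\phi$ be sigmoidal. Since $\sum_am_a^{4/3}\le\nu n^{4/3}$, comparison with the exact predictor of Appendix B.3 gives
$$\varepsilon=\|\widehat Y-Y\|_F^2\le C\lambda n^{4/3},\qquad\operatorname{tr}K(H)\le\Omega\le Cn^{4/3}.$$
Choose $c_0$ small and $n_0\ge 2\nu$ large, so that $8\varepsilon+1\le\alpha n/6$. Both $Q_a$ and $\|W_a\|_F^2$ are at most $\Omega$, so Lemma B.1 gives $\sum_jt_j(a)^2\ge cn^{1/3}$. As $q_a\perp\mathbf 1$, equation (3) yields
$$q_a^\top K(H)q_a=\frac{m_a}2\sum_jt_j(a)^2\ge cn^{4/3}. \tag{13}$$

For ReLU, the same comparison gives $\varepsilon\le C\lambda n$ and $\Omega\le Cn$. Here $M_a=W_aF$ for a matrix with $|F_{js}|\le|t_j(a)|$. Taking traces in (4),
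$$\frac{\alpha n}3-\sqrt{2\varepsilon n}\le|\operatorname{tr}M_a|\le\|W\|_F\Big(n\sum_jt_j(a)^2\Big)^{1/2}.$$
For small $c_0$, this gives $\sum_jt_j(a)^2\ge c$, and hence $q_a^\top K(H)q_a\ge cn$.

In both cases,
$$\|K(H)\|_F\ge q_a^\top K(H)q_a\ge c\operatorname{tr}K(H)>0 .$$
Since $\langle K(H),K_0\rangle\le\sqrt\nu\operatorname{tr}K(H)$, equation (12) gives $\mathrm{CKA}(H)\le Cn^{-1/2}$. □

*Proof of Theorem 2.5(b).* Put $E=Y-\widehat Y$. We first show that at all sufficiently large widths, every minimizer satisfies
$$\|EP_X\|\le2\lambda. \tag{14}$$
The minimum $J_{D_h}$ is nonincreasing in the width, so it has a limit $J_\infty$. Suppose $\mu=\|EP_X\|-\lambda>0$. Append the units of Lemma A.2 for a leading singular pair of $EP_X$. As $r\to\infty$, the change in the objective tends to
$$-2\mu(\mu+\lambda)+\mu^2+2\lambda\mu=-\mu^2 .$$
Thus $\mu^2\le J_{D_h}-J_\infty$, which proves (14).

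Let $\odot$ denote the entrywise product. Stationarity in the state weights gives
$$\lambda HS^\top=\big(\phi'(H)\odot B\big)S^\top,\qquad B=W^\top E .$$
Define $\Psi_{js}=\tanh^2u_j(s)$ and $\Xi_{ji}=\tanh^2u_j(s_i)-\tanh^2h_j(s_i,a_i)$. Then $\phi'(H)=\mathbf 1\mathbf 1^\top-\Psi S+\Xi$, so
$$\lambda HS^\top=BS^\top-\Psi\odot(BS^\top)+(\Xi\odot B)S^\top. \tag{15}$$

Lemma A.1 and (14), together with $S^\top=P_XS^\top$, give
$$\|B\|\le C\lambda^{-1/2},\qquad\|BS^\top\|\le C\lambda^{1/2}.$$
Since $\tanh^2x\le|x|$, row $j$ of $\Psi$ has norm at most $\|h_j\|\le C\lambda^{-1/2}$. Since $|\tanh^2x-\tanh^2y|\le|x-y|(|x|+|y|)$, equation (3) shows that row $j$ of $\Xi$ has norm at most
$$(1+\sqrt\nu)\,\tau(h_j)\|h_j\|\le C/(\lambda\sqrt n).$$

We use a standard bound on entrywise products. If all rows of $M$ have norm at most $\rho$, then $\|M\odot N\|\le\rho\|N\|$, because Cauchy–Schwarz gives
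$$\|(M\odot N)v\|^2\le\rho^2\sum_iv_i^2\sum_jN_{ji}^2\le\rho^2\|N\|^2\|v\|^2 .$$
Applying this to (15), and using $\lambda^3n\le1$,
$$\lambda\|HS^\top\|\le C\big(\lambda^{1/2}+1+\lambda^{-3/2}n^{-1/2}\big)\le C\lambda^{-3/2}n^{-1/2}.$$

By (13), $K(H)\succeq cn^{4/3}pp^\top$. Assumption 1 gives $\Pi S^\top=S^\top(I_n-\mathbf 1\mathbf 1^\top/n)$. Therefore
$$cn^{4/3}\|Sp\|^2\le\|H\Pi S^\top\|^2\le\|HS^\top\|^2\le C\lambda^{-5}n^{-1}. \qquad\square$$

## E PROOFS FOR THE NAVIGATION TASKS

*Proof of Proposition 3.1.* Let $z=Z^\top v=P_XY^\top v$ have action weights $t(a)$, and normalize it so that $\|z\|_4=P^{1/4}$. The vector $z-Y^\top v$ is orthogonal to the rows of $S$ and $A$. Hence
$$Sz=SY^\top v,\qquad\Sigma_a:=\sum_{i:a_i=a}z_i=\sum_{i:a_i=a}v(s_i'). \tag{16}$$
In the permutation case, every $\Sigma_a$ equals $\sum_sv(s)$, so $nt(a)=\Sigma_a-\Sigma_{a_0}=0$.

On the grid, each state has one stay sample, plus one for each of the $2d$ boundary faces that contains it. Fix $a\ne a_0$, so that $m_a=n-L^{d-1}$. Delete one stay sample for each state of $\mathcal S_a$. The set $I_a$ of remaining stay samples has size $\nu L^{d-1}=P/L$, and
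$$m_at(a)=\Sigma_a-\Sigma_{a_0}+\sum_{i\in I_a}z_i. \tag{17}$$
By Hölder's inequality, the last sum has magnitude at most $PL^{-3/4}$.

Write $v(F)$ for the sum of $v$ over a face $F$. The targets of $a$ are all states outside one face $F_a$. By (16),
$$\Sigma_a-\Sigma_{a_0}=-v(F_a)-\sum_Fv(F).$$

To bound these $\nu$ face sums, fix an axis. Let $V_\ell$ be the sum of $v$ over the slice with coordinate $\ell$. Let $\bar z_\ell$ be the sum of $z$ over the $P/L$ samples with source in that slice. The matrix $SY^\top$ is $\nu I$ minus the grid Laplacian. Summing the first identity in (16) over slices therefore gives
$$\bar z=(\nu I-\Lambda)V,$$
where $\Lambda$ is the Laplacian of a path. Its absolute row and column sums are at most 4, so $\|\Lambda V\|_4\le4\|V\|_4$. Since $\nu\ge5$, Hölder's inequality on each slice gives
$$\|V\|_\infty\le\|V\|_4\le\|\bar z\|_4\le(P/L)^{3/4}\|z\|_4=PL^{-3/4}.$$
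Each face is a slice. Thus (17) yields $m_a|t(a)|\le(\nu+1)PL^{-3/4}$, and $m_a\ge n/2$ completes the proof. □

*Proof of Corollary 3.2.* For $d=2$, Proposition 3.1 gives $\eta\le60n^{-1/3}$. Part (a) follows from Theorem 2.4 with $C_1=60C_0$.

For (b), take $c_1=c_0$. A unit vector in $\mathcal M$ has the form $Y^\top f/\sqrt\nu$, where $f$ is a centered affine function with $\|f\|=1$. If its gradient is $b$, then $\|b\|^2n(L^2-1)/12=1$. Hence
$$\|Y^\top f-S^\top f\|\le\sqrt P\,\|b\|\le C/L .$$
Theorem 2.5(b) now gives
$$|\langle p,Y^\top f\rangle|\le\|Sp\|+Cn^{-1/2}\le C\lambda^{-5/2}n^{-7/6},$$
where the last step uses $\lambda\le n^{-1/3}$. □
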